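# Null Planes and the Convergence Rate of Projection and Contraction Methods for Monotone Linear Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a monotone affine variational inequality with error bound constant $\tau$, projection and contraction methods are known to converge with a factor $1-c/\tau^2$. This paper determines the matrices for which the square is necessary. Call a plane null if the bilinear form of the positive semidefinite matrix $M$ vanishes on it. If every null plane lies in $\ker M$, then He's methods and the extragradient method, with the usual safeguards on the step length, have summable residuals on every solvable problem over a closed convex set. Under an error bound, their R-factor is then at most $\exp(-c/\tau)$. For every other positive semidefinite $M$ the square is necessary and, in dimension at least four, the iterates can have infinite length. The constants depend only on $M$ and the parameters of the method.

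*Key words:* Linear variational inequality, Projection and contraction method, Error bound, Linear convergence, Finite length.

## 1. Introduction

Let $\Omega\subseteq R^n$ be closed and convex, and let $F(x)=Mx+q$, where $M$ is positive semidefinite and possibly nonsymmetric. The linear variational inequality (LVI) asks for $x^*\in\Omega$ with
$$(x-x^*)^TF(x^*)\ge0,\quad\forall x\in\Omega.\tag{1.1}$$
Its solution set $\Omega^*$ is the zero set of the residual $e(x)=x-P_\Omega[x-F(x)]$. He's projection and contraction (PC) methods [2, 3] use
$$d^k=(I+M^T)e(x^k),\qquad\alpha_k=\gamma_k\frac{\|e(x^k)\|^2}{\|d^k\|^2},\qquad 0<\gamma\le\gamma_k\le2-\gamma,\tag{1.2a}$$
and take for $x^{k+1}$ one of the points
$$x^k-\alpha_kd^k,\qquad P_\Omega[x^k-\alpha_kd^k],\qquad P_\Omega[x^k-\alpha_k(F(x^k)+M^Te(x^k))].\tag{1.2b}$$
The extragradient method, in Khobotov's form [4], is
$$y^k=P_\Omega[x^k-\alpha_kF(x^k)],\qquad x^{k+1}=P_\Omega[x^k-\alpha_kF(y^k)].\tag{1.3}$$
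In (1.3) we require that $\alpha_k$ lie in a fixed compact subinterval of $(0,\infty)$, and that $\alpha_k\|M(x^k-y^k)\|\le\nu\|x^k-y^k\|$ with a fixed $\nu<1$.

For polyhedral $\Omega$, the error bound of Luo and Tseng [5] provides a $\tau$ such that
$$\operatorname{dist}(x^k,\Omega^*)\le\tau\|e(x^k)\|,\quad\forall k.\tag{1.4}$$
Using this bound, Xiu [1, Theorem 3.2] showed that the squared distance to $\Omega^*$ contracts by a factor $1-\rho/\tau^2$; see also Tseng [6]. For positive definite $M$, Section 4 of [1] gives a factor independent of the polyhedron. Two questions lie between these results. For a given semidefinite $M$, is the square of $\tau$ necessary? And how much of the linear convergence is uniform in $\Omega$?

Earlier work mainly treats all monotone matrices together, or symmetric ones. In the first case the residual bound is $O(N^{-1/2})$ after $N$ steps [7]. Slow rotations show that this order is sharp for the extragradient method [8], but their matrix changes with $N$. For linear programming, a linear dependence on the condition measure has been obtained by averaging and restarting [9]. In the symmetric case, the projected gradient method depends linearly on $\tau$ [10] and has finite length [11, 12]. These proofs use the descent of an objective function. For angle-bounded linear operators without constraints, Baillon and Haddad [13] proved that the associated semigroup is analytic. We know of no earlier classification of the individual matrices in (1.1).

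We give such a classification. A two-dimensional subspace $V$ is a *null plane* of $M$ if $u^TMv=0$ for all $u,v\in V$. The deciding property is the *null-plane condition*:
$$\text{every null plane of }M\text{ is contained in }\ker M.\tag{1.5}$$
For the methods (1.2) and (1.3) we prove the following.

(a) If (1.5) holds, then $\sum_k\|e(x^k)\|\le C\operatorname{dist}(x^0,\Omega^*)$, with $C$ independent of $\Omega$, $q$ and $x^0$. Under (1.4), the R-factor is at most $\exp(-c/\tau)$ (Theorems 3.4 and 3.5).

(b) If (1.5) fails, then for every large $\tau$ there is a polyhedral problem with error bound constant $\tau$ and R-factor at least $\exp(-C/\tau^2)$. If also $n\ge4$, there is a problem over a compact convex set on which $\sum_k\|x^{k+1}-x^k\|^p=\infty$ for all $1\le p<2$, from an open set of starting points (Theorems 4.2 and 4.4).

(c) In the worst case over $\Omega$, $q$ and starting points within unit distance of $\Omega^*$, the least of the first $N$ residuals decays geometrically if $M$ is positive definite. It has exact order $1/N$ for the other matrices satisfying (1.5), and exact order $1/\sqrt N$ for the rest (Corollary 4.3).

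Section 2 introduces a class of sequences containing those of (1.2) and (1.3), and compares them with proximal sequences. Section 3 proves the sufficiency of (1.5), and Section 4 its necessity.

We write $\hat M=(M+M^T)/2$ and use the seminorm $\|x\|_M=(x^TMx)^{1/2}$. The normal cone of $\Omega$ at $x$ is $N_\Omega(x)$, and $T=F+N_\Omega$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $M$ (hence on $n$) and on the number $\delta$ of Definition 2.2. Throughout, $M$ is positive semidefinite and $\Omega^*\ne\emptyset$.

## 2. Null Planes and a Class of Contraction Sequences

We first put (1.5) in a form that is easy to check. Let $K=\ker\hat M=\{x:\|x\|_M=0\}$. Then $M^Tx=-Mx$ on $K$, and $\ker M=\ker M^T\subseteq K$.

**Lemma 2.1.** *Condition (1.5) holds if and only if $M$ has no null plane or $K=\ker M$. In the latter case there is a $\kappa$ such that*
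$$|u^TMv|\le\kappa\|u\|_M\|v\|_M,\quad\forall u,v\in R^n.\tag{2.1}$$

*Proof.* Every null plane lies in $K$, so either alternative implies (1.5). Conversely, suppose that (1.5) holds and a null plane exists. Choose $0\ne v\in\ker M$. Any $u\in K\setminus\ker M$ would span with $v$ a null plane violating (1.5). Hence $K=\ker M$. In this case the form $u^TMv$ is well defined on $R^n/K$, where $\|\cdot\|_M$ is a norm. This gives (2.1). □

Matrices with $K=\ker M$ are known as psd-plus matrices [14]. Since the form is skew-symmetric on $K$, there is no null plane exactly when $\dim K\le1$, or when $\dim K=2$ and the form is nonzero on $K$.

For example, let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Then $\operatorname{diag}(J,I)$ satisfies (1.5), although it violates (2.1). The matrix $\operatorname{diag}(J,0)$ fails (1.5), although both of its blocks satisfy it. Every nonzero skew-symmetric matrix of order at least three fails (1.5).

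The next definition is a version of the inequality used to prove ergodic rates for PC methods; compare [7].

**Definition 2.2.** *Let $0<\delta\le1$. A sequence $\{x^k\}$ is called $\delta$-regular if there are $\alpha_k,\beta_k\in[\delta,1/\delta]$ such that, with*
$$y^k=P_\Omega[x^k-\beta_kF(x^k)],\qquad a_k=\|x^k-y^k\|,$$
*we have, for all $k$ and all $w\in\Omega$,*
$$\|x^{k+1}-w\|^2\le\|x^k-w\|^2-2\alpha_k(y^k-w)^TF(w)-\delta\big(a_k^2+\|y^k-w\|_M^2\big).\tag{2.2}$$

**Proposition 2.3.** *The methods (1.2) and (1.3) generate $\delta$-regular sequences, where $\delta$ depends only on $M$ and the parameters of the method.*

*Proof.* We follow the usual PC calculation and omit $k$. Suppose $d-\tilde d\in N_\Omega(y)$. Each of the points $x^+=x-\alpha d$, $P_\Omega[x-\alpha d]$, $P_\Omega[x-\alpha\tilde d]$ satisfies, for $w\in\Omega$,
$$\|x^+-w\|^2\le\|x-w\|^2+\alpha^2\|d\|^2-2\alpha\big[(x-y)^Td+(y-w)^T\tilde d\,\big].\tag{2.3}$$
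For the first two, expand the square and use $(y-w)^Td\ge(y-w)^T\tilde d$. For the third, combine the projection inequality
$$\|x^+-w\|^2\le\|x-w\|^2-\|x-x^+\|^2-2\alpha(x^+-w)^T\tilde d$$
with $(x^+-y)^T\tilde d\ge(x^+-y)^Td$ and $2\alpha(x-x^+)^Td-\|x-x^+\|^2\le\alpha^2\|d\|^2$.

For (1.2), take $\beta=1$ and $\tilde d=F(x)+M^Te$. The bracket in (2.3) equals
$$\|e\|^2+\|x-w\|_M^2+(y-w)^TF(w).$$
Moreover $\alpha\|d\|^2\le(2-\gamma)\|e\|^2$ and $\gamma/\|I+M\|^2\le\alpha\le2$, where we set $\alpha=1$ if $e=0$. Since $\|y-w\|_M^2\le2\|x-w\|_M^2+2\|M\|\|e\|^2$, we obtain (2.2).

For (1.3), take $\beta=\alpha$, $\tilde d=F(y)$ and $\alpha d=(I-\alpha M)(x-y)$. Then (2.2) follows from
$$\alpha^2\|d\|^2-2\alpha(x-y)^Td\le-(1-\nu^2)\|x-y\|^2$$
and $(y-w)^TF(y)=(y-w)^TF(w)+\|y-w\|_M^2$. □

From now on $\{x^k\}$ is $\delta$-regular, and so is each of its tails. The standard comparison of residuals [14] reads
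$$\min(1,\beta_k)\|e(x^k)\|\le a_k\le\max(1,\beta_k)\|e(x^k)\|.$$
Together with (2.2) for $w=y^k$ and $w=x^*\in\Omega^*$, it gives
$$\delta\|e(x^k)\|\le a_k\le\delta^{-1}\|e(x^k)\|,\qquad\|x^{k+1}-x^k\|\le2a_k,\tag{2.4}$$
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\delta a_k^2.\tag{2.5}$$
As in [1, Theorem 2.2], the sequence therefore converges to some $x^\infty\in\Omega^*$. It is constant from any index with $a_k=0$. The definition of $y^k$ also gives
$$\bar g^k:=(\beta_k^{-1}I-M)(x^k-y^k)\in T(y^k),\qquad\|\bar g^k\|\le Ca_k.\tag{2.6}$$

The residuals $a_k$ are not assumed to decrease. We control them by comparison with an implicit iteration having the same step lengths. Comparisons of this kind are classical for monotone evolution equations; see [15].

**Lemma 2.4.** *Let $\eta\ge0$ and $w^0\in\Omega$. Suppose that, for $k\ge1$, $w^k=w^{k-1}-\alpha_{k-1}g^k\in\Omega$ and*
$$(y-w^k)^T(F(w^k)-g^k)\ge-\eta,\quad\forall y\in\Omega.\tag{2.7}$$
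*Then, for every $N$,*
$$\|x^N-w^N\|^2+\frac\delta2\sum_{k<N}a_k^2\le\|x^0-w^0\|^2+C\sum_{k=1}^N\|g^k\|^2+CN\eta.$$

*Proof.* Expanding the square gives
$$\|x^k-w^{k+1}\|^2\le\|x^k-w^k\|^2+2\alpha_k(x^k-w^{k+1})^Tg^{k+1}.$$
Insert this and (2.7) in (2.2), with $w=w^{k+1}$. We obtain
$$\|x^{k+1}-w^{k+1}\|^2\le\|x^k-w^k\|^2+2\alpha_k(x^k-y^k)^Tg^{k+1}+2\alpha_k\eta-\delta a_k^2.$$
The second term on the right is at most $\frac\delta2a_k^2+C\|g^{k+1}\|^2$. Now sum over $k$. □

The *companion sequence* of $\{x^k\}$ is defined by $w^0=y^0$, $g^0=\bar g^0$ and
$$w^k=w^{k-1}-\alpha_{k-1}g^k,\qquad g^k\in T(w^k).$$
It exists because $T$ is maximal monotone, and it satisfies (2.7) with $\eta=0$. Put $s_k=\|g^k\|$. Test the normal vector $g^k-F(w^k)$ against $w^{k-1}$, and the normal vector $g^{k-1}-F(w^{k-1})$ against $w^k$. Since $F(w^{k-1})=F(w^k)+\alpha_{k-1}Mg^k$, we get
$$s_k^2\le F(w^k)^Tg^k\le s_{k-1}s_k-\delta\|g^k\|_M^2,\quad k\ge1.\tag{2.8}$$
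In particular $s_k\le s_{k-1}\le Ca_0$, the familiar monotonicity of proximal residuals [16].

## 3. Convergence under the Null-Plane Condition

In the three lemmas of this section we translate a solution to the origin. Thus $0\in\Omega$ and $q^Tw\ge0$ for all $w\in\Omega$. The two alternatives in Lemma 2.1 need different arguments. The first uses the fact that, if a proximal step makes little progress, then the position and the direction of motion nearly span a null plane.

**Lemma 3.1.** *If $M$ has no null plane, then $\sum_ka_k\le C\|x^0\|$.*

*Proof.* Consider the companion sequence and put $r_k=\|w^k\|$. Let $\rho_k=(w^k)^Tg^k/r_k$, with $\rho_k=s_k$ if $r_k=0$. Since $0\in\Omega$,
$$q^Tw^k+\|w^k\|_M^2\le(w^k)^Tg^k=r_k\rho_k.\tag{3.1}$$
Hence $0\le\rho_k\le s_k$. Expanding $\|w^k+\alpha_{k-1}g^k\|^2$ gives
$$r_{k-1}\ge r_k+\delta\rho_k,\qquad r_{k-1}^2\ge r_k^2+\delta^2s_k^2.\tag{3.2}$$
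We claim that
$$s_k\le C\Delta_k,\qquad\Delta_k:=(r_{k-1}-r_k)+(s_{k-1}-s_k)+\rho_{k-1},\quad k\ge1.\tag{3.3}$$

The three terms of $\Delta_k$ are nonnegative. We may assume $s_k>0$ and $\theta:=\Delta_k/s_k\le\delta/2$. By (3.2), $\delta^2s_k^2\le\theta s_k(2r_k+\theta s_k)$. Consequently $r_k>0$ and
$$s_k\le C\theta r_k,\quad r_{k-1}\le Cr_k,\quad s_{k-1}\le2s_k,\quad\rho_k\le\theta s_k/\delta,\quad\rho_{k-1}\le\theta s_k.$$
The unit vectors $\xi=w^k/r_k$ and $\zeta=g^k/s_k$ satisfy $0\le\xi^T\zeta=\rho_k/s_k\le1/2$. By (3.1) and (2.8),
$$\|\xi\|_M^2\le\rho_k/r_k\le C\theta,\qquad\|\zeta\|_M^2\le\theta/\delta.$$
The same two inequalities give $|F(w^k)^Tg^k|\le2s_k^2\le C\theta r_ks_k$ and
$$|q^Tg^k|=\frac{|q^Tw^{k-1}-q^Tw^k|}{\alpha_{k-1}}\le\frac{r_{k-1}\rho_{k-1}+r_k\rho_k}{\delta}\le C\theta r_ks_k.$$
Since $r_ks_k\,\zeta^TM\xi=F(w^k)^Tg^k-q^Tg^k$, it follows that
$$\|\xi\|_M^2+\|\zeta\|_M^2+|\zeta^TM\xi|\le C\theta.$$
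The left side has a positive minimum on the compact set of pairs of unit vectors with $|\xi^T\zeta|\le1/2$, because a pair at which it vanishes spans a null plane. Thus $\theta\ge c$, which proves (3.3).

Let $G_N=\sum_{k=1}^Ns_k$ and $R_k=\|x^k\|$. Summing (3.3), and using (3.2) and $\rho_0\le s_0\le Ca_0$, we get $G_N\le C(r_0-r_N+a_0)$. Lemma 2.4 gives
$$\|x^N-w^N\|^2+\frac\delta2\sum_{k<N}a_k^2\le Ca_0(a_0+G_N).$$
Therefore
$$G_N\le C\big(R_0-R_N+a_0+\sqrt{a_0G_N}\big),$$
and so $G_N\le C(R_0-R_N+a_0)$. Applying these estimates to each tail yields
$$\sum_{k=j}^{N-1}a_k^2\le Ca_j(a_j+R_j-R_N),\quad j<N.\tag{3.4}$$

Let $j_0=0$, and let $j_{i+1}$ be the first $k>j_i$ with $a_k\le a_{j_i}/2$. If there is none, the last block is infinite, and we put $j_{i+1}=\infty$ and $R_\infty=\lim R_k$. On the block $j_i\le k<j_{i+1}$ we have $a_k\ge a_{j_i}/2$, so (3.4) implies
$$\sum_{j_i\le k<j_{i+1}}a_k\le C(a_{j_i}+R_{j_i}-R_{j_{i+1}}).$$
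The sum over $i$ is at most $C(2a_0+R_0)$, and $a_0\le CR_0$ by (2.5). □

Now let $K=\ker M$. Define
$$f(w)=q^Tw+\|w\|_M^2\quad(w\in\Omega),\qquad\varphi_k=a_k^2+f(y^k).$$
Both terms of $f$ are nonnegative. By (2.1) and Young's inequality, for $y,w\in\Omega$,
$$(y-w)^TF(y)=f(y)-q^Tw-w^TMy\ge\tfrac12f(y)-Cf(w).\tag{3.5}$$
Similarly, from $(y-w)^TF(w)=q^Ty+y^TMw-f(w)$ and $\|y-w\|_M^2\ge\frac12\|y\|_M^2-\|w\|_M^2$, we get
$$2\alpha_k(y-w)^TF(w)+\delta\|y-w\|_M^2\ge\tfrac\delta4f(y)-Cf(w).$$
Hence (2.2) implies
$$\|x^{k+1}-w\|^2-\|x^k-w\|^2\le-\tfrac\delta4\varphi_k+Cf(w).$$
Taking $w=0$ shows that $\varphi_k\to0$. Next take $w=y^m$. Replacing $y^m$ by $x^m$ on the left changes that side by at most $4a_ka_m\le\frac\delta8a_k^2+Ca_m^2$. Thus there is an $L=L(M,\delta)\ge1$ such that
$$\|x^{k+1}-x^m\|^2\le\|x^k-x^m\|^2-\tfrac\delta8(\varphi_k-L\varphi_m),\quad\forall k,m.\tag{3.6}$$

**Lemma 3.2.** *If $K=\ker M$, then $\sum_{k=j}^{j+N-1}a_k\le C\sqrt{N\varphi_j}$ for all $j$ and $N$.*

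*Proof.* It suffices to treat $j=0$. The companion sequence satisfies
$$\|w^k-w^0\|^2\le\|w^{k-1}-w^0\|^2-2\alpha_{k-1}(w^k-w^0)^TF(w^k).$$
Summing and using (3.5) gives $\sum_{k=1}^N\|w^k\|_M^2\le CN\varphi_0$. From (2.8) we obtain $\sum_{k\ge1}\|g^k\|_M^2\le Ca_0^2$ and
$$\alpha_{k-1}s_k^2\le q^T(w^{k-1}-w^k)+\kappa\alpha_{k-1}\|g^k\|_M\|w^k\|_M.$$
Sum the last inequality and apply the Cauchy–Schwarz inequality. Lemma 2.4 then gives
$$\sum_{k<N}a_k^2\le C\big(\varphi_0+a_0\sqrt{N\varphi_0}\big).\tag{3.7}$$

Let $I_i=\{k:2^i-1\le k<2^{i+1}-1\}$ and $B_i=\sum_{k\in I_i}a_k^2$. By (3.6) with $m=0$, the mean of $\varphi_k$ over $I_i$ is at most $2L\varphi_0$. By Markov's inequality, some $l\in I_i$ satisfies both
$$\varphi_l\le6L\varphi_0,\qquad a_l^2\le3\cdot2^{-i}B_i.$$
Apply (3.7) to the tail starting at $l$, with $N=2^{i+2}$. This gives
$$B_{i+1}\le C\big(\varphi_0+\sqrt{B_i\varphi_0}\big)\le C\varphi_0+\tfrac12B_i.$$
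Since $B_0\le\varphi_0$, all $B_i$ are at most $C\varphi_0$. Hence $\sum_{k\in I_i}a_k\le C\sqrt{2^i\varphi_0}$. Summing over the blocks that meet $\{0,\dots,N-1\}$ proves the lemma. □

A sequence $\{z^i\}$ is *self-contracted* if $\|z^{i+1}-z^l\|\le\|z^i-z^l\|$ whenever $i<l$. We use the theorem of Daniilidis, David, Durand-Cartagena and Lemenant [11, Theorem 3.3]; see also [12, Section 2]. It states that every bounded self-contracted sequence in $R^n$ satisfies
$$\sum_i\|z^{i+1}-z^i\|\le C_n\operatorname{diam}\{z^i\},\tag{3.8}$$
where $C_n$ depends only on $n$. We apply it to a selection of the iterates.

**Lemma 3.3.** *If $K=\ker M$, then $\sum_ka_k\le C\|x^0\|$.*

*Proof.* We may assume $\varphi_0>0$. Put
$$\ell_i=(2L)^{-i}\varphi_0,\qquad t_i=\min\{k:\varphi_k\le\ell_i\},\qquad z^i=x^{t_i}.$$
The indices $t_i$ are finite and nondecreasing, and $t_0=0$. If $k<t_{i+1}$ and $l\ge i+2$, then $\varphi_k-L\varphi_{t_l}\ge\ell_{i+1}/2$. Summing (3.6) over $t_i\le k<t_{i+1}$ gives
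$$\|z^{i+1}-z^l\|^2+\tfrac\delta{16}(t_{i+1}-t_i)\ell_{i+1}\le\|z^i-z^l\|^2,\quad l\ge i+2.\tag{3.9}$$
So $\{z^i\}$ is self-contracted. Its diameter is at most $2\|x^0\|$ by (2.5). By Lemma 3.2 and (3.9) with $l=i+2$,
$$\sum_{t_i\le k<t_{i+1}}a_k\le C\sqrt{(t_{i+1}-t_i)\ell_i}\le C\|z^i-z^{i+2}\|.$$
Sum over $i$ and use (3.8). If the $t_i$ are eventually equal to some $t$, then $\varphi_t=0$, and the omitted terms $a_k$, $k\ge t$, vanish. □

We now have the main results of this section.

**Theorem 3.4.** *Suppose $M$ satisfies (1.5). For every solvable problem (1.1) and every $\delta$-regular sequence,*
$$\sum_{k=0}^\infty\|e(x^k)\|+\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C\operatorname{dist}(x^0,\Omega^*),$$
*where $C$ depends only on $M$ and $\delta$.*

*Proof.* Translate the solution nearest to $x^0$ to the origin. Then apply Lemmas 2.1, 3.1 and 3.3, together with (2.4). □

**Theorem 3.5.** *Suppose $M$ satisfies (1.5). If a $\delta$-regular sequence satisfies (1.4), then*
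$$\|x^k-x^\infty\|+\|e(x^k)\|\le C\exp(-ck/\tau)\operatorname{dist}(x^0,\Omega^*),\quad\forall k.$$

*Proof.* Let $S_k=\sum_{j\ge k}\|e(x^j)\|$. Theorem 3.4, applied to the tail, gives
$$S_k\le C\tau\|e(x^k)\|=C\tau(S_k-S_{k+1}).$$
Hence $S_{k+1}\le\exp(-c/\tau)S_k$. The left side of the assertion is at most $CS_k$ by (2.4), and $S_0\le C\operatorname{dist}(x^0,\Omega^*)$. □

Thus $O(1+\tau)$ steps halve the distance to $\Omega^*$, with no averaging or restarting. The improvement concerns the R-factor; we do not claim the same factor for each single step.

## 4. Further Discussion: Necessity of the Null-Plane Condition

Suppose that $V$ is a null plane not contained in $\ker M$. By the singular value decomposition of $M|_V$, it has an orthonormal basis $u,v$ with $Mu\ne0$ and $(Mu)^TMv=0$. Put $b=Mu/\|Mu\|^2$. Then $b\perp V$ and
$$b^TMu=1,\qquad u^TMb=-1,\qquad b^TMv=v^TMb=0.$$
Let $V_\varepsilon=\operatorname{span}\{u,v+\varepsilon b\}$, with orthogonal projector $\Pi_\varepsilon$, and let $A_\varepsilon=\Pi_\varepsilon M|_{V_\varepsilon}$. Clearly $V_0=V$ and
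$$\operatorname{dist}(z,V_{\varepsilon'})\le C|\varepsilon-\varepsilon'|\,\|z\|,\quad\forall z\in V_\varepsilon.\tag{4.1}$$
On these tilted planes, $M$ generates a slow rotation with very little damping.

**Lemma 4.1.** *For all sufficiently small $\varepsilon>0$,*
$$c\varepsilon\|z\|\le\|A_\varepsilon z\|\le C\varepsilon\|z\|,\quad\forall z\in V_\varepsilon.\tag{4.2}$$
*If $z^0\in V_\varepsilon$ and $z^{k+1}=(I+\alpha_kA_\varepsilon)^{-1}z^k$ with $\alpha_k\in[\delta,1/\delta]$, then*
$$(1-C\varepsilon^2)\|z^k\|\le\|z^{k+1}\|\le\|z^k\|,\qquad\|z^{k+m}-z^k\|\ge c_0\|z^k\|,\tag{4.3}$$
*for an integer $m\le C/\varepsilon$ and a constant $c_0=c_0(M,\delta)>0$.*

*Proof.* Put $\omega=\varepsilon/\|v+\varepsilon b\|$. In the orthonormal basis $u$, $(v+\varepsilon b)/\|v+\varepsilon b\|$,
$$A_\varepsilon=\begin{pmatrix}0&-\omega\\ \omega&\omega^2\|b\|_M^2\end{pmatrix}.$$
This gives (4.2) and $0\le z^TA_\varepsilon z\le C\varepsilon^2\|z\|^2$. Expanding $\|(I+\alpha_kA_\varepsilon)z^{k+1}\|^2$ proves the first part of (4.3).

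For $k\le i\le k+m$ we have $\|z^i-z^k\|\le Cm\varepsilon\|z^k\|$. Hence
$$\|z^k-z^{k+m}\|=\Big\|\sum_{i=k}^{k+m-1}\alpha_iA_\varepsilon z^{i+1}\Big\|\ge(cm\varepsilon-Cm^2\varepsilon^2)\|z^k\|.$$
Take $m=\lceil c_1/\varepsilon\rceil$ with a sufficiently small constant $c_1$. □

**Theorem 4.2.** *Suppose (1.5) fails. For every sufficiently large $\tau$ there is a two-dimensional subspace $\Omega$ such that, with $q=0$, we have $\Omega^*=\{0\}$ and $\|x\|\le\tau\|e(x)\|$ on $R^n$. Every $\delta$-regular sequence with $x^0\in\Omega$ satisfies*
$$\|x^k\|\ge\exp(-Ck/\tau^2)\|x^0\|,\quad\forall k.$$

*Proof.* Take $\Omega=V_\varepsilon$. For any $x$, the point $y=x-e(x)$ lies in $V_\varepsilon$ and satisfies $A_\varepsilon y=\Pi_\varepsilon(I-M)e(x)$. By (4.2), $\|x\|\le(C_1/\varepsilon)\|e(x)\|$ for a constant $C_1$. Choose $\varepsilon=C_1/\tau$.

Write $x^k=\xi^k+\zeta^k$, with $\xi^k\in V_\varepsilon$ and $\zeta^k\perp V_\varepsilon$. Then $a_k\ge\|\zeta^k\|$. Put $\hat\xi=(I+\alpha_kA_\varepsilon)^{-1}\xi^k$. For $\lambda=1,2$, apply Lemma 2.4 to the single step from $x^k$, with comparison points $\lambda\xi^k$, $\lambda\hat\xi$ and $\eta=0$. For a constant $C_2$,
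$$\|\xi^{k+1}-\lambda\hat\xi\|^2+\|\zeta^{k+1}\|^2\le\big((\lambda-1)^2+C_2\varepsilon^2\big)\|\xi^k\|^2+(1-\tfrac\delta2)\|\zeta^k\|^2.\tag{4.4}$$

Let $B=4C_2/\delta$, and suppose $\|\zeta^k\|^2\le B\varepsilon^2\|\xi^k\|^2$, as is the case for $k=0$. By (4.4) with $\lambda=2$ and (4.3),
$$\|\xi^{k+1}\|\ge2\|\hat\xi\|-(1+C\varepsilon^2)\|\xi^k\|\ge(1-C\varepsilon^2)\|\xi^k\|.$$
By (4.4) with $\lambda=1$, for small $\varepsilon$,
$$\|\zeta^{k+1}\|^2\le(1-\tfrac\delta4)B\varepsilon^2\|\xi^k\|^2\le B\varepsilon^2\|\xi^{k+1}\|^2.$$
Induction gives $\|x^k\|\ge\|\xi^k\|\ge(1-C\varepsilon^2)^k\|x^0\|$. □

Now let $M$ be any positive semidefinite matrix, and fix one of the methods (1.2), (1.3). Define
$$E_N=\sup\ \min_{0\le k<N}\|e(x^k)\|,$$
where the supremum is over all $\Omega$, $q$ and $x^0$ with $\operatorname{dist}(x^0,\Omega^*)\le1$.

**Corollary 4.3.** *The following hold for all $N\ge1$. They remain true if the supremum is restricted to polyhedra and feasible starting points.*

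(i) *If $M$ is positive definite, then $E_N\le C\exp(-cN)$.*

(ii) *If $M$ satisfies (1.5) and is not positive definite, then $c/N\le E_N\le C/N$.*

(iii) *If $M$ fails (1.5), then $c/\sqrt N\le E_N\le C/\sqrt N$.*

*Proof.* In case (i), strong monotonicity of $T$ and (2.6) give $\|y^k-x^*\|\le Ca_k$. Thus (1.4) holds with $\tau=C$, and Theorem 3.5 applies. This is the known case; compare [1, Section 4].

In case (iii), the upper bound follows from (2.4) and (2.5). The lower bound follows from Theorem 4.2, with $\tau$ a large constant multiple of $\sqrt N$.

In case (ii), the upper bound follows from Theorem 3.4. For the lower bound, take a unit vector $z\in K$ and put
$$\Omega=\{tz:t\ge0\},\qquad q=\varepsilon z,\qquad x^0=z,\qquad\varepsilon=\delta/(8N).$$
Then $\Omega^*=\{0\}$, and $(y-z)^TF(z)\ge-\varepsilon$ on $\Omega$. By (2.2), $\|x^k-z\|^2\le2k\varepsilon/\delta\le1/4$ for $k\le N$. For such $k$, if $y^k=0$ then $a_k\ge1/2$. Otherwise (2.6) gives $\varepsilon=z^T\bar g^k\le Ca_k$. In both cases $\|e(x^k)\|\ge c/N$. □

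In the last example, (1.4) holds with $\tau=CN$, and the distance stays at least $1/2$ for $N$ steps. So the linear dependence on $\tau$ in Theorem 3.5 cannot be improved unless $M$ is positive definite.

The set in Theorem 4.2 depends on $\tau$. With one more dimension, infinitely many slow rotations fit into a single convex set, and one sequence must pass through infinitely many of them.

**Theorem 4.4.** *Suppose (1.5) fails and $n\ge4$. There are a compact convex set $\Omega$ and a vector $q$, with $\Omega^*=\{0\}$, having the following property. For each $\delta$ there is an open set $U$ meeting $\Omega$ such that every $\delta$-regular sequence starting in $U$ satisfies*
$$\sum_k\|x^{k+1}-x^k\|^p=\sum_k\|e(x^k)\|^p=\infty,\quad\forall p\in[1,2).$$

*Proof.* Let $q$ be a unit vector orthogonal to $u,v,b$. Define
$$r_1=\tfrac12,\qquad\varepsilon_j=r_j^{\,j+1},\qquad r_{j+1}=\varepsilon_jr_j,\qquad h_j=\varepsilon_j^2r_j,$$
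$$D_j=\{z+h_jq:z\in V_{\varepsilon_j},\ \|z\|\le r_j\},\qquad\Omega=\operatorname{conv}\Big(\{0\}\cup\bigcup_jD_j\Big).$$
The set $\Omega$ is compact, being the convex hull of a compact set. Since $q^Ty>0$ on $\Omega\setminus\{0\}$, the origin is a solution. Any solution satisfies $q^Tx^*+\|x^*\|_M^2\le0$, so there is no other.

*Step 1. The shape of $\Omega$ near the origin.* Let $z\in V$ with $r_{j+1}<\|z\|\le r_j$. The point $w=\Pi_{\varepsilon_j}z+(\|z\|/r_j)h_jq$ lies in $(\|z\|/r_j)D_j\subseteq\Omega$, and $q^Tw\le(\varepsilon_j/r_j)\|z\|^2$. By (4.1), as $z\to0$,
$$\|w-z\|=o(\|z\|),\qquad q^Tw=o(\|z\|^2).\tag{4.5}$$
For $z=0$ we take $w=0$.

The points of $D_j$ are within $C\varepsilon_jr_j=C\sqrt{r_jh_j}$ of $V$. Let $y\in\Omega$ be a convex combination with weights $\lambda_j$ on the discs $D_j$, and put $t=q^Ty=\sum\lambda_jh_j$. For every $i$, the Cauchy–Schwarz inequality gives
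$$\operatorname{dist}(y,V)^2\le Ct\sum_j\lambda_jr_j\le Ct(r_i+t/h_i).$$
Hence
$$\operatorname{dist}(y,V)^2=o(q^Ty)\quad\text{as }q^Ty\to0,\ y\in\Omega.\tag{4.6}$$

*Step 2. No scale is skipped.* Put $R_k=\|x^k\|$ and $\sigma_k=\operatorname{dist}(x^k,V)$. In this step, $o(\cdot)$ refers to $R_k\to0$ and is uniform over $\delta$-regular sequences.

Inequality (2.2) with $w=0$ gives $q^Ty^k\le CR_k^2$ and $a_k\le CR_k$. By (4.6), $\operatorname{dist}(y^k,V)=o(R_k)$, and so $a_k^2\ge\sigma_k^2-o(R_k^2)$.

Choose $w$ as in (4.5) for $z=\Pi_0x^k$. Both $w$ and $y^k$ have norm $O(R_k)$ and lie within $o(R_k)$ of the null plane $V$. Therefore
$$(y^k-w)^TF(w)\ge-q^Tw+(y^k-w)^TMw\ge-o(R_k^2).$$
Now (2.2) yields
$$\sigma_{k+1}^2+\delta a_k^2\le\sigma_k^2+o(R_k^2),\qquad\text{and hence}\qquad\sigma_{k+1}^2\le(1-\delta)\sigma_k^2+o(R_k^2).\tag{4.7}$$

Fix $0<\mu\le\min(1/10,c_0/48)$ so small that $1-2\mu\sqrt{2/\delta}\ge\sqrt{1-\delta/2}$. By (4.7), there is an $R>0$ such that $R_k\le R$ and $\sigma_k\le\mu R_k$ imply
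$$a_k\le\mu\sqrt{2/\delta}\,R_k,\qquad\sigma_{k+1}^2\le(1-\delta/2)\mu^2R_k^2.$$
Then $R_{k+1}\ge R_k-2a_k\ge\sqrt{1-\delta/2}\,R_k$, and thus $\sigma_{k+1}\le\mu R_{k+1}$. Let
$$U=\{x:0<\|x\|<R,\ \operatorname{dist}(x,V)<\mu\|x\|\}.$$
This open set meets $\Omega$ by (4.5). For $x^0\in U$, induction gives $\sigma_k\le\mu R_k$ and $R_k/2\le R_{k+1}\le R_k$ for all $k$. Since $R_k\to0$, for every large $j$ some iterate has its norm in $[r_j/2,r_j]$.

*Step 3. Rotation near $D_j$.* Fix a large $j$, and renumber the sequence so that this iterate is $x^0$. Write $\varepsilon=\varepsilon_j$. Let $\{z^k\}$ be the sequence of Lemma 4.1 with $z^0=\Pi_\varepsilon x^0$, and put
$$w^k=z^k+h_jq\in D_j,\qquad g^k=A_\varepsilon z^k.$$
For large $j$ we have $\|x^0-w^0\|\le2\mu r_j$ and $\|z^0\|\ge r_j/3$. Also
$$F(w^k)-g^k=q+h_jMq+(I-\Pi_\varepsilon)Mz^k.$$
For $y\in D_i$, (4.1) therefore gives
$$(y-w^k)^T(F(w^k)-g^k)\ge(1-Cr_j)h_i-Ch_j-Cr_jr_i|\varepsilon_i-\varepsilon_j|.$$
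If $i>j$, then $r_jr_i|\varepsilon_i-\varepsilon_j|\le r_jr_{j+1}\varepsilon_j\le h_j$. If $i<j$, the same quantity is at most $h_ir_j/\varepsilon_i\le r_{j-1}h_i$. So, for large $j$, the right side is at least $-Ch_j$ for every $i$. By continuity and convexity, (2.7) holds on $\Omega$ with $\eta=Ch_j$.

Let $N_j=\lfloor r_j^2/\varepsilon_j^2\rfloor$. We have $\|g^k\|^2\le Ch_j$, $N_jh_j\le r_j^3$ and $N_j\varepsilon_j^2\to0$. For large $j$, Lemmas 2.4 and 4.1 give
$$\|x^k-w^k\|\le3\mu r_j,\qquad\|z^k\|\ge r_j/4,\qquad0\le k\le N_j.$$
By (4.3), whenever $k+m\le N_j$,
$$\|x^{k+m}-x^k\|\ge c_0r_j/4-6\mu r_j\ge c_0r_j/8.$$
Since $m\le C/\varepsilon_j$ and $N_j\varepsilon_j\to\infty$, the mean length of these $N_j$ steps is at least $c\varepsilon_jr_j$. For $1\le p<2$, convexity of $t\mapsto t^p$ gives
$$\sum_{k<N_j}\|x^{k+1}-x^k\|^p\ge N_j(c\varepsilon_jr_j)^p\ge c\,r_j^{\,2+p-(j+1)(2-p)}.$$
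The right side tends to infinity with $j$. Thus the first series in the theorem diverges, and the second does by (2.4). □

The range of $p$ is the largest possible, because both series converge for $p=2$ by (2.4) and (2.5). Combining Theorems 3.4 and 4.4 gives a necessary and sufficient condition.

**Corollary 4.5.** *Let $n\ge4$, and fix one of the methods (1.2), (1.3). Its iterates have finite length for every solvable problem (1.1) with matrix $M$, from every starting point, if and only if every null plane of $M$ lies in $\ker M$.*

For $n\le2$, condition (1.5) always holds. For $n=3$, all the results on rates apply, but we have not decided whether a single sequence can have infinite length.
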